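# The cost of correcting a cutting pattern into a guillotine pattern with the same corner orders

Claude

*Autonomous unpublished manuscript*

## Abstract

A packing of rectangles ranks its items twice, by the abscissae and by the ordinates of their bottom-left corners. We ask how much the stock sheet must be enlarged to make the packing a guillotine pattern without reversing any comparison in either ranking. Items may be translated, but not rotated or resized. Let the width be multiplied by $a$ and the height by $b$, where $1\le a\le b$ and $b\ge2$. We prove that the largest number of items for which a correction always exists is
$$\Theta\left(b^2+ab^{3/2}+\frac{a^2b}{\log b}\right).$$
For $n$ items, the worst-case enlargement factor is therefore $\Theta(\sqrt n)$ when the width is fixed, and $\Theta((n\log n)^{1/3})$ when both sides grow in the same ratio. The corrections are constructive, and the matching examples are explicit.

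*Keywords:* Cutting stock; Guillotine pattern; Orthogonal order; Worst-case analysis

## 1. Introduction

Many cutting machines can only cut a piece from one edge to the opposite edge, so a layout designed without this restriction may be unusable. Ben Messaoud, Chu and Espinouse [2] characterized the usable layouts, called guillotine patterns, by a condition on the two sorted lists of bottom-left corners. Their mixed integer program rests on the same lists: its main variables $z_{i,j,k}$ give item $k$ a horizontal rank $i$ and a vertical rank $j$. They closed by proposing to correct non-guillotine patterns into guillotine ones.

In that model, a natural way to correct a pattern is to keep its ranks and recompute its coordinates. This is always possible on a large enough sheet. We determine how large the sheet must be.

Three lines of earlier work are close to this question.

- **Repacking.** If the items may be rearranged freely, the shelf algorithm of Coffman et al. [3] gives a guillotine pattern of the same width and at most three times the height. Khan and Sharma [6] studied the corresponding loss in bin packing. In circuit design, Sarrafzadeh [10] considered transforming general floorplans into sliceable ones.
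- **Discarding items.** Pach and Tardos [8] asked how many items can be extracted by guillotine cuts when nothing moves. Gajjala, Raman and Ray [4] recently showed that the worst-case answer is $\Theta(n/\log^* n)$.
- **Order-preserving adjustment.** Misue et al. [7] studied the removal of overlaps between rectangles while the orders of their centres are kept. Minimizing the area is NP-hard [5], and Bandyapadhyay et al. [1] gave a constant-factor approximation. No guillotine constraint appears in these works.

We know of no earlier bound for order-preserving guillotine correction, apart from the obvious factor $n$. We obtain the whole trade-off between width and height, up to constant factors. It has three regimes, and the logarithm in the last one is necessary. One consequence concerns the model of [2]. Freezing $z$ at the values of a feasible non-guillotine strip packing costs a factor of at most $\sqrt{2n}$ in height, and can cost $\Omega(\sqrt n)$, whereas free repacking costs at most 3.

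Some of our tools are borrowed. Opening a layout along complete lines is used in layout adjustment [1]. Cutting along an item that spans the current piece is standard for binary space partitions [9]. Our hard patterns elaborate the classical non-guillotine windmill.

Section 2 gives the definitions and states the main theorem. Section 3 constructs the hard patterns. Section 4 introduces the correction method and treats the fixed-width case. Section 5 deals with the enlargement of both sides, and Section 6 assembles the trade-off.

## 2. Definitions and notations

A *pattern* on a $W\times H$ sheet is a family of pairwise disjoint *items*
$$[\alpha_k,\alpha_k+w_k)\times[\beta_k,\beta_k+h_k)\subseteq[0,W)\times[0,H),\qquad k=1,\dots,n,$$
with $w_k,h_k>0$. The *corner* of item $k$ is $(\alpha_k,\beta_k)$. The abscissa and ordinate of an item are those of its corner, and "leftmost" and "lowest" also refer to corners. Logarithms are in base 2.

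A set of items is *guillotine* if it has at most one element, or if an axis-parallel line crossing none of them splits it into two nonempty guillotine sets. Every subset of a guillotine set is guillotine.

**Definition 1.** A *correction* of a pattern is a guillotine pattern of the same items, with corners $(\alpha'_k,\beta'_k)$, such that
$$\alpha_k<\alpha_l\Rightarrow\alpha'_k\le\alpha'_l,\qquad \beta_k<\beta_l\Rightarrow\beta'_k\le\beta'_l .$$

The corrections we construct do more. They preserve strict inequalities and ties between corners, and all relations "lies entirely to the left of" and "lies entirely below". Our results therefore also hold if these properties are required.

**Definition 2.** For $a,b\ge1$, let $N(a,b)$ be the largest $n$ such that every pattern with at most $n$ items on a $W\times H$ sheet has a correction on an $aW\times bH$ sheet.

The two axes can be rescaled independently, so $N$ does not depend on $W$ and $H$. It is symmetric, nondecreasing in each argument, and at least 1.

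**Theorem 1.** *For $1\le a\le b$ and $b\ge2$, with absolute implied constants,*
$$N(a,b)=\Theta\left(b^2+ab^{3/2}+\frac{a^2b}{\log b}\right).$$

The first term dominates for $a\le\sqrt b$, the second for $\sqrt b\le a\le\sqrt b\log b$, and the third for larger $a$.

## 3. Patterns that are hard to correct

**Theorem 2.** *Let $s,L,K$ be positive integers such that $2^{L-1}$ divides $K$. There is a pattern with $4Ls^2K$ items such that any correction on a sheet enlarged by factors $a$ and $b$ satisfies*
$$\frac{16a}{Ls}+\frac{8b}{K}+\frac{2b}{s^2}\ge1. \tag{1}$$

**Proof.** *Construction.* The sheet is $2sK\times2Ls^2$. For each *level* $\ell=0,\dots,L-1$, put $p=2^\ell$. For each *group* $\gamma=0,\dots,K/p-1$ and each $r=0,\dots,s^2-1$, create a *gadget* of *weight* $p$ with origin
$$(x,y)=\big((2s\gamma+\lfloor r/s\rfloor)p,\ \ 2\ell s^2+r\big).$$
The total weight is $M=Ls^2K$. List the gadgets by nondecreasing $y$, and hand out the indices $0,\dots,M-1$ in this order, with $p$ consecutive indices for a gadget of weight $p$. Put $\eta=1/(16M)$ and $u_m=4m\eta$, so that $u_m+4\eta\le1/4$.

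Consider a gadget with indices $m_0,\dots,m_1$, and put $v=u_{m_1}+2\eta$. For each of its indices $m$, it contains the following four items.

| Item | Corner, relative to $(x,y)$ | Width | Height |
|---|---|---|---|
| $A_m$ | $(u_m,\ u_m+\eta)$ | $p-\frac12-u_m$ | $\eta$ |
| $B_m$ | $(p-\frac12+u_m,\ u_m)$ | $\eta$ | $\frac12-u_m$ |
| $C_m$ | $(m-m_0+v,\ \frac12+u_m)$ | $sp$ | $\eta$ |
| $D_m$ | $(u_m+\eta,\ u_m+2\eta)$ | $\eta$ | $s^2$ |

Within a gadget, two items with the same letter have disjoint projections on one axis. The $C$'s lie above the $A$'s and $B$'s, and to the right of the $D$'s. The $B$'s lie to the right of the $A$'s and $D$'s. Finally, $A_{m'}$ lies below $D_m$ if $m'\le m$, and to its right otherwise. So the items of a gadget are disjoint.

Group $\gamma$ of level $\ell$ is contained in $[2s\gamma p,2s(\gamma+1)p)\times[2\ell s^2,2(\ell+1)s^2)$, and these regions are disjoint. Within a group, the gadgets have different integers $y$, and only the $D$'s leave the range $[y,y+1)$. A higher gadget of the group has larger indices and no smaller $x$, so it lies to the right of these $D$'s. We thus have a pattern.

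*What a correction must do.* All abscissae are distinct, and so are all ordinates. A correction on a $W'\times H'$ sheet can therefore be written $\alpha'=f(\alpha)$, $\beta'=g(\beta)$, with nondecreasing functions $f:[0,2sK]\to[0,W']$ and $g:[0,2Ls^2]\to[0,H']$.

Fix a gadget and one of its indices $m$. In the correction, some line splits the set $\{A_m,B_m,D_m,C_{m_0},\dots,C_{m_1}\}$. A vertical line cuts off a proper prefix of the list
$$A_m,\ D_m,\ C_{m_0},\dots,C_{m_1},\ B_m,$$
and a horizontal line cuts off a proper prefix of
$$B_m,\ A_m,\ D_m,\ C_{m_0},\dots,C_{m_1}.$$
In each list we distinguish the first two prefixes from the longer ones. It follows that every gadget has at least one of four properties.

1. $f(x+v)-f(x+u_{m_0})\ge p/4$. This holds if, for some $m$, a vertical line separates $A_m$ from $C_{m_0}$.
2. $f(i+1)-f(i)\ge sp/2$ for some integer $i$ with $[i,i+1]\subseteq[x,x+p]$. This holds if a vertical line separates some $C$ from the next item of the list, since their original abscissae differ by at most 1.
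3. $g(y+u_m+2\eta)-g(y+u_m)\ge1/4$ for all indices $m$ of the gadget. This holds if, for every $m$, a horizontal line separates $B_m$ from $D_m$.
4. $g(y+1)-g(y)\ge s^2$. This holds if, for some $m$, a horizontal line separates $D_m$ from a $C$ above it.

*Counting.* The intervals in property 1 are pairwise disjoint, even modulo 1. The gadgets with this property thus have total weight at most $4W'$. In the same way, those with property 3 weigh at most $4H'$.

A unit interval on which $f$ increases by $\Delta$ gives property 2 to at most $s$ gadgets per level, and only at levels with $sp\le2\Delta$. Their total weight is a geometric sum bounded by $4\Delta$. So the gadgets with property 2 weigh at most $4W'$.

The gadgets with a given $y$ have total weight $K$, so those with property 4 weigh at most $KH'/s^2$. Hence
$$M\le8W'+4H'+KH'/s^2.$$
Substituting $W'=2asK$ and $H'=2bLs^2$ gives (1). □

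## 4. Correction by insertion of gaps

### 4.1. Gaps and admissible cuts

Rescale the sheet to $X\times Y$, with $X$ and $Y$ integers. *Columns* and *rows* are the half-open strips between consecutive integer lines. A *box* is a half-open rectangle in the sheet with integer coordinates. For a box $Q$, let $S(Q)$ be the set of items whose corners lie in $Q$. We say that a set of items *lies in* a row or column if all its corners do.

A *vertical gap* consists of an abscissa and a size $\lambda\ge0$. Given a collection of gaps, put
$$f(x)=x+|\{k:\alpha_k<x\}|+(\text{total size of the vertical gaps at abscissae}\le x).$$
Define $g$ likewise from horizontal gaps, and move each item to $(f(\alpha_k),g(\beta_k))$. Since $f(x)-x$ and $g(y)-y$ are nondecreasing, all the order properties of Section 2 hold. If the gaps have total size $G$, the new pattern fits on a sheet of size
$$(X+n+G)\times(Y+n+G). \tag{2}$$

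The *cut* of a set $S$ at abscissa $\xi$ separates the items with $\alpha_k<\xi$ from the others. It is *admissible* if each item of the first part satisfies
$$\alpha_k+w_k\le\xi+1+\lambda, \tag{3}$$
where $\lambda$ is the total size of the vertical gaps at $\xi$. In that case $f(\alpha_k)+w_k\le f(\xi)$, so the cut crosses no item of $S$ in the new pattern. Cuts at an ordinate are defined symmetrically.

A set is *settled* if admissible cuts reduce it to single items. Subsets of settled sets are settled, and adding gaps never unsettles a set. When the set of all items is settled, the new pattern is a correction.

**Lemma 1.** *A set lying in one row is settled, using only vertical cuts that cross none of the current items in their original positions. Symmetrically, a set lying in one column is settled.*

**Proof.** It suffices to split any set $S$ of at least two items lying in the row $[j,j+1)$.

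Suppose that the vertical projection of some lowest item contains the ordinates of all items of $S$. Every other item then lies to its left or to its right, and a cut along one of its vertical sides splits $S$.

Otherwise, $S$ has at least two distinct ordinates, and every lowest item ends below $j+1$. By (3), the cut at the second smallest ordinate is admissible. □

**Theorem 3.** *Every pattern with $n$ items on a $W\times H$ sheet has a correction on a $W\times\sqrt{2n}\,H$ sheet in which no abscissa changes.*

**Proof.** Rescale the height to $Y=\lceil\sqrt{2n}\rceil$. For $j=1,\dots,Y-1$, put a horizontal gap of size $Y-1-j$ at ordinate $j$. The cuts between rows become admissible, and Lemma 1 settles each row. Its vertical cuts remain valid if $f$ is replaced by the identity. The new height is at most
$$Y+(n-1)+\frac{(Y-1)(Y-2)}2=Y\left(\frac nY+\frac{Y-1}2\right)\le\sqrt{2n}\,Y. \qquad\square$$

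### 4.2. An algorithm for one box

We next show that a box can be settled at a cost proportional to its area, however many corners it contains.

Let $Q$ be a box of width $p$ and height $q$. An item of $S(Q)$ is *wide* if it reaches the right side of $Q$, and *tall* if it reaches the top side. A subset of $S(Q)$ is *simple* if it lies in one row, lies in one column, has no wide item, or has no tall item.

**Lemma 2.** *After adding gaps of total size at most $4pq$, the set $S(Q)$ can be divided into simple sets by admissible cuts.*

**Proof.** By symmetry, assume $q\le p$. We maintain a current set $S$, initially $S(Q)$, and use two moves.

A *tall move* takes a lowest tall item $D$ of $S$, adds a horizontal gap of size $q$ at $\beta_D$, and cuts there. The cut is admissible, and the lower part is simple, because that part has no tall item. Every item of the upper part overlaps $D$ in vertical projection. The cut of this part at $\alpha_D$ thus crosses nothing, and leaves no wide item on its left. The new current set consists of the items with $\alpha\ge\alpha_D$ and $\beta\ge\beta_D$.

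A *wide move* is symmetric. It uses a leftmost wide item $C$ and a gap of size $p$.

While $S$ is not simple, let $C$ and $D$ be as above. Let $[i,i+1)$ and $[j,j+1)$ be the first column and the first row containing corners of $S$. Apply the first step whose condition holds.

**Step 1.** If $\alpha_D\ge i+1$ or $\beta_D\ge j+1$, make a tall move. The set $S$ loses its first column or its first row.

**Step 2.** If $\beta_C\ge j+1$, make a wide move. The set $S$ loses its first row.

**Step 3.** If all leftmost items end at or before $i+1$, cut them off at the second smallest abscissa. This is admissible by (3), and they form a simple set. Act symmetrically if all lowest items end at or below $j+1$.

If none of these steps applies, there are a leftmost item $A$ ending beyond $i+1$ and a lowest item $B$ ending above $j+1$. We have $\beta_A\le\beta_D<j+1$, since otherwise $(\alpha_D,\beta_A)$ would belong to the distinct items $A$ and $D$.

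**Step 4.** Suppose $\alpha_B<i+1$. The point $(\alpha_B,\beta_A)$ belongs to both $A$ and $B$, so $A=B$. This item contains the corner of $D$, so it is $D$. Being leftmost, lowest and tall, it has all other items of $S$ on its right. Cut it off.

**Step 5.** Now $\alpha_B\ge i+1$. We have $\alpha_C\ge\alpha_B$, since otherwise $(\alpha_B,\beta_C)$ would belong to the distinct items $B$ and $C$. So no item with $\alpha<\alpha_B$ is wide. Let $\tau$ be the maximum of $\alpha_B$ and the right ends of these items. Add a vertical gap of size $\tau-\alpha_B\le p$ at $\alpha_B$, and cut there. The left part is simple. If the right part has no tall item, stop. Otherwise make a tall move on it, with its lowest tall item $D'$.

Each step removes items, so the algorithm terminates. To bound its cost, give a credit of $q$ to each column and of $p$ to each row. Since $q\le p$, the lost row or column pays for Steps 1 and 2. The lost column pays for the tall move of Step 5.

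It remains to pay for the gap $\tau-\alpha_B$ when it is positive. The case in which the algorithm stops costs at most $p$ and occurs once. If $\beta_{D'}\ge j+1$, the lost row pays.

Suppose then that $\beta_{D'}<j+1$, and let $E$ be an item with $\alpha_E<\alpha_B<\alpha_E+w_E=\tau$. It passes above $B$, so $\beta_E>j+1>\beta_{D'}$. As $D'$ is tall, has abscissa at least $\alpha_B$ and is disjoint from $E$, we get $\alpha_{D'}\ge\tau$. All remaining abscissae are therefore at least $\tau$. Hence the intervals $[\alpha_B,\tau)$ arising in this case are disjoint, and have total length at most $p$.

The total cost is at most $2pq+2p\le4pq$. □

From now on, we assume that
$$s\ge4\text{ is a power of }4,\qquad X,Y\text{ are powers of }2,\qquad Y\le X\le s^6. \tag{4}$$
An interval $[kp,(k+1)p)$ is *dyadic* if $k$ is an integer and $p\in\{1,2,4,\dots\}$. The *standard gaps* are obtained by putting, on both axes, a gap of size $sp$ at the midpoint of every dyadic interval of length $p\ge2$. Their total size is at most $2sX\log X$.

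**Lemma 3.** *Assume (4), and suppose that the standard gaps are present. For any box $Q$, the set $S(Q)$ can be settled by additional gaps of total size $O(\operatorname{area}Q)$.*

**Proof.** For $0\le i,j\le6$, intersect $Q$ with the cells of the grid of mesh $s^i\times s^j$. Call the resulting boxes of *type* $(i,j)$. The box $Q$ itself has type $(6,6)$. Apply Lemma 2 to every box of every type with $i,j\ge1$, at a total cost of at most $144\operatorname{area}Q$.

We show by induction on $i+j$ that $S(R)$ is settled for every box $R$ of type $(i,j)$. If $i=0$ or $j=0$, use Lemma 1. Otherwise $S(R)$ is divided into simple sets. Those lying in one row or column are settled.

In a simple set without wide items, all widths are less than $s^i$. Each multiple of $s^{i-1}$ inside the sheet carries a standard gap of size at least $s^i$. Cutting at these multiples gives subsets of sets $S(R')$ with $R'$ of type $(i-1,j)$, and these are settled. Sets without tall items are handled symmetrically. □

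## 5. Enlargement of both sides

We give two ways of restricting Lemma 3 to boxes of small total area. They yield the third and the second term of Theorem 1, respectively.

### 5.1. Blocked boxes

A product of two dyadic intervals, of size $p\times q$, is *blocked* if it contains the corner of an item with $w>sp$ and the corner of an item with $h>sq$. The following lemma bounds the blocked boxes of all sizes together. Summing over the sizes separately would lose logarithmic factors.

**Lemma 4.** *Under (4), the union of the blocked boxes has area $O(XY/s)$.*

**Proof.** Put $t=\sqrt s$. Divide the blocked boxes into a bounded number of classes, according to the integers $i,j$ with $t^i\le p<t^{i+1}$ and $t^j\le q<t^{j+1}$. It suffices to treat one nonempty class. Rescale the axes so that $1\le p,q<t$, and let $\Sigma$ be the new area of the sheet. Its sides are powers of two greater than $s$. It is thus tiled by $s\times s$ *blocks*, and each box of the class lies in one block.

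We use the following consequence of disjointness.

(∗) *Suppose that $w_C>s$, $h_D>s$, and the corners of $C$ and $D$ lie in the same column of blocks. If $\alpha_C<\alpha_D$ and $\beta_D<\beta_C$, then $\beta_D+h_D\le\beta_C$.*

Indeed, $(\alpha_D,\beta_C)$ would otherwise belong to both items.

*A staircase in each block.* Fix a block containing a box of the class, and consider only items with corners in this block. Let $U$ be the union of the quadrants $\{x\le\alpha_D,\ y\ge\beta_D\}$ over the items $D$ with $h_D>s$. Its boundary $\Gamma$ is an infinite staircase, nondecreasing in both coordinates. By (∗), no corner of an item with $w>s$ is interior to $U$. Hence $\Gamma$ meets every blocked box of the class in this block.

In each such box, of size $p\times q$, choose a point $z=(z_1,z_2)$ of $\Gamma$. Follow $\Gamma$ from $z$ until the abscissa has grown by $p$ or the ordinate by $q$. Call the box *flat* if the first event occurs no later than the second, and *steep* otherwise. We bound the area of the flat boxes. The argument for steep boxes is obtained by exchanging the axes.

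*Flat boxes in one block.* Let $T_q$ be the open interval from the smallest abscissa of an item with $w>s$ to the largest abscissa of an item with $h>sq$. It is empty if these endpoints do not exist or are in the wrong order.

At most two flat boxes of size $p\times q$ have the same horizontal projection $I$. Indeed, starting from the lowest one, $\Gamma$ passes to the right of $I$ before rising by more than $q$. For each size, order the projections that occur from left to right, and set aside the flat boxes belonging to the first projection and to the last two. This sets aside at most six boxes per size, of total area at most $6t^2=6s$ in the block. Over all blocks, this area is at most $6\Sigma/s$.

A remaining flat box $I\times J$ has a blocked box of the same size to its left, and another at least two positions to its right. Therefore $[z_1,z_1+p]\subseteq T_q$.

For a dyadic interval $J$ of length $q$, let $E_J$ be the set of $x\in T_q$ above which $\Gamma$ has a point with ordinate in $J\cup(J+q)$. This set is an interval, and it contains $[z_1,z_1+p]$ for each remaining box $I\times J$. Thus $I$ is contained in $E_J$ extended leftwards by its own length. The remaining boxes with vertical projection $J$, whatever their widths, cover an area of at most $2q|E_J|$.

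For fixed $q$, almost every $x$ belongs to at most two of the $E_J$. So all remaining flat boxes in the block cover an area of at most
$$4\sum_q q\,|T_q|. \tag{5}$$

*Summing over the blocks.* Let $y_0$ be the ordinate of the bottom of the block. With each nonempty $T_q$, associate the rectangle
$$T_q\times(y_0+sq/2,\ y_0+sq).$$
It lies in the sheet, because the block contains the corner of an item with $h>sq$. We claim that all these rectangles are disjoint. This is clear within one block, since the values $q$ are powers of two. It is also clear for different columns of blocks.

Consider two blocks in the same column, and suppose that $T_q$ of the lower one meets $T_{q'}$ of the upper one. The upper block then contains the corner of an item $C$, and the lower block that of an item $D$, with $w_C>s$, $h_D>sq$ and $\alpha_C<\alpha_D$. By (∗), $\beta_C>y_0+sq$. As $y_0+sq$ is a multiple of $s$, the upper block starts at or above it. This proves the claim.

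The sum of $(sq/2)|T_q|$ over all blocks and all $q$ is therefore at most $\Sigma$. Consequently, (5) sums to at most $8\Sigma/s$. □

**Theorem 4.** *Under (4), every pattern can be settled by gaps of total size $O(sX\log X+XY/s)$.*

**Proof.** Add the standard gaps and subdivide the sheet recursively. Stop at a box of width or height 1, which is settled by Lemma 1. Stop also at a blocked box, and apply Lemma 3 to it.

In any other box $Q$, of size $p\times q$, either all items of $S(Q)$ have $w\le sp$ or all have $h\le sq$. A standard gap then makes it admissible to halve $Q$ in the corresponding direction.

The blocked boxes at which we stop are disjoint. By Lemma 4, their total cost is $O(XY/s)$. □

### 5.2. Sheets made of few slabs

In the next theorem the cost is counted slab by slab. It improves on Theorem 4 when the number $Y/s^4$ of slabs is small.

**Theorem 5.** *Assume (4), with $X=s^6$ and $s^4\le Y\le s^5$. Every pattern can be settled by gaps of total size $O(s^4Y)$.*

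**Proof.** Add the standard gaps. Add also a horizontal gap of size $s^4$ at every integer ordinate, and one of size $Y$ at every multiple of $s$. The total size is $O(s^7\log s+s^4Y+Y^2/s)=O(s^4Y)$.

Call an item *long* if $h>s^4$. A set without long items can now be cut into rows, so it is settled. Moreover, any set can be cut at the multiples of $s$. Divide the sheet into horizontal *slabs* of height $s^4$, and each slab into *bands* of height $s$. It suffices to settle one slab at a cost of $O(s^2X)$.

*Tasks.* A *task* is a nonempty box $R$ that extends from the bottom of a band to the top of the slab, and in which every item of $S(R)$ ends at most one unit beyond the right side of $R$. The first task is the whole slab. If $R$ has width $p$, then by (3) a gap of size $p$ makes any vertical cut inside $R$ admissible for all subsets of $S(R)$.

The *depth* of a column of $R$ is the number of columns between it and the nearer vertical side of $R$. Put $e=\lfloor p/s^2\rfloor$. Let $J$ be the lowest band of $R$ containing the corner of a long item in a column of depth at least $e$. Let $R^-$ be the part of $R$ below $J$, or all of $R$ if there is no such band. We treat three parts of $R$ separately.

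1. In $R^-$, cut off the $e$ columns at each side and apply Lemma 3 to them, at a cost of $O(\operatorname{area}(R^-)/s^2)$. The rest of $R^-$ contains no corner of a long item. If $J$ does not exist, the task is finished.
2. In $J$, choose a long item $D$ with corner in $R$ whose column has the largest possible depth $d$. Then $d\ge e$. Cut off the columns of depth at most $d$ and apply Lemma 3 to them, at a cost of $O((d+1)s)$. The rest contains no corner of a long item.
3. Above $J$, cut out the column of $D$, which is settled by Lemma 1. The boxes on its two sides, when nonempty, become new tasks. Their widths are $d$ and $p-1-d\ge d$.

The right box in part 3 inherits the defining condition of a task. The left box satisfies it because $D$ reaches the top of the slab, so that the items with corners in this box end at or before $\alpha_D$. The three parts use at most six vertical cuts, which cost $O(p)$.

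*Cost.* The boxes $R^-$ of different tasks are disjoint. The applications of Lemma 3 in part 1 thus cost $O(Xs^4/s^2)=O(s^2X)$ in all. The tasks for which $J$ does not exist have disjoint horizontal projections, so their cuts cost $O(X)$.

Each other task has a remaining cost of $O(p+(d+1)s)$. Share it equally among the column of $D$ and the $d$ columns on the narrower side. Each receives a charge of $O(\rho+s)$, where
$$1\le\rho=\frac{p}{d+1}<s^2.$$
After this charge, a column belongs to no further task, or it passes to a task of width $d<\min(p/2,\ p/\rho)$. It is therefore charged at most $1+\log X$ times, and the product of its ratios $\rho$ is at most $X=s^6$. At most six of these ratios exceed $s$. Each column thus receives $O(s^2+s\log X)=O(s^2)$ in total, as required. □

## 6. The trade-off between width and height

**Proof of Theorem 1.** *Upper bound on $N$.* In Theorem 2, take
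$$L=\lceil\min(a/\sqrt b,\ \log b)\rceil,\qquad s=\lceil\max(64a/L,\ \sqrt{8b})\rceil,$$
and let $K$ be the power of two with $32b\le K<64b$. Then $2^{L-1}$ divides $K$. Each term on the left of (1) is at most $1/4$, so the pattern has no correction. Its number of items is
$$O\left(Lb^2+\frac{a^2b}{L}\right)=O\left(b^2+ab^{3/2}+\frac{a^2b}{\log b}\right).$$

*Lower bound on $N$.* Theorem 3 gives $N(a,b)\ge\lfloor b^2/2\rfloor$. This suffices if $a\le\sqrt b$, or if $b$ is bounded. Assume now that $a\ge\sqrt b$. Fix a sufficiently small absolute constant $\varepsilon>0$, and let $b$ be large in terms of $\varepsilon$. By (2), it is enough in each case to ensure that
$$n+G\le\tfrac12\min(aX,bY). \tag{6}$$

For the third term, let $s$ be the largest power of 4 not exceeding $\varepsilon a/\log b$. Let $X$ and $Y$ be the largest powers of two not exceeding $\varepsilon bs$ and $\varepsilon as$, respectively. Since $s\ge b^{1/3}$, condition (4) holds, and $\log X\le2\log b$. Put $Z=\varepsilon abs$. Both $aX$ and $bY$ exceed $Z/2$, and Theorem 4 gives $G=O(\varepsilon Z)$. Thus (6) holds for $n\le Z/8$, and $N(a,b)=\Omega(a^2b/\log b)$.

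If $a>b^{2/3}$, this bound also covers the second term. Otherwise, let $s$ be the largest power of 4 with $s^2\le\varepsilon\sqrt b$. Put $X=s^6$, and let $Y$ be the largest power of two not exceeding $\varepsilon as^2$. Then $s^4\le Y\le s^5$. The quantity $Z=s^4Y$ satisfies
$$Z\le\varepsilon aX,\qquad Z\le\varepsilon^2bY,\qquad Z=\Omega(ab^{3/2}).$$
Theorem 5 gives $G=O(Z)$, so (6) holds for $n\le Z$. □

**Corollary 1.** *Over patterns with at most $n\ge2$ items, the worst-case cost of a best correction is:*

1. *a factor $\Theta(\sqrt n)$ in height, if the width is fixed;*
2. *a factor $\Theta((n\log n)^{1/3})$ on each side, if both sides grow in the same ratio;*
3. *a factor $\Theta(\sqrt n)$ in area, if the shape of the new sheet may be chosen for each pattern.*

**Proof.** The first two statements follow from $N(1,b)=\Theta(b^2)$ and $N(b,b)=\Theta(b^3/\log b)$. The upper bound in the third is Theorem 3.

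For its lower bound, take the pattern of Theorem 2 with $L=1$ and $K=s^2$, and rescale it to the unit square. Place it and its transpose in two quadrants of a $2\times2$ sheet. This gives $8s^4$ items.

Suppose that they have a correction on an $a\times b$ sheet. The items $D_m$ and their transposes force $a,b\ge1/2$. By (1), $a\ge s/32$ or $b\ge s^2/20$, and the same holds with $a$ and $b$ exchanged. So either one side is at least $s^2/20$, or both are at least $s/32$. In both cases $ab=\Omega(s^2)$. □

## 7. Conclusion

We have determined, up to constant factors, the sheets on which every pattern of $n$ items can be made guillotine with its corner orders kept. The cost is polynomial in $n$, whereas free repacking costs a constant. For the model of [2], this means that ranks copied from a good unrestricted packing can be very poor ranks for a guillotine packing.

These are worst-case statements. The hard patterns use very thin items, and apart from Theorem 3 we made no attempt to obtain small constants. It would be useful to know the trade-off for items of bounded aspect ratio, and the best constant in Theorem 3. Another open question is whether the smallest correction of a given pattern can be approximated within a constant factor, as it can for overlap removal [1].
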